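\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\ball}{B^{\mathrm{Spec}}_{\rho,\rho_1}(\theta_0)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}\newcommand{\vn}{\mathbf{n}}\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vt}{\mathbf{t}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\poly}{poly}
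\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Sharp Hessian Bounds for Deep Models with Smooth Activations\\ up to the Critical Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks with $L$ layers of width $m$, a smooth $1$-Lipschitz activation, and initial weights of variance $\sigma_0^2$. Banerjee, Cisneros-Velarde, Zhu and Belkin bounded the Hessian of such a network by $c_H/\sqrt m$ on a spectral norm ball around the initialization. Their $c_H$ is polynomial in $L$ for $\sigma_0<1/2$, but it exceeds $4^L$ at the standard value $\sigma_0=1$. We prove a polynomial bound for all $\sigma_0\le1$, and more generally whenever the mean-field gains of the layers have bounded products, on a ball of radius $\sqrt m/\poly(L)$. For $\tanh$ at $\sigma_0=1$ we determine the exact order, $c_H=\Theta(\sqrt L+\rho_1)$, where $\rho_1$ is the radius for the last layer. For every $\sigma_0>1$ the growth is exponential. A second theorem improves the earlier bound at every radius, and removes its dependence on $L$ in the range where it was polynomial. As consequences, restricted strong convexity (RSC) extends to the critical variance, and gradient descent on a standard $\tanh$ network converges geometrically to zero loss at a width polynomial in the depth.
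\end{abstract}

\section{Introduction}

Many convergence proofs for gradient descent (GD) on wide networks use the fact that the predictor is almost linear in its parameters \cite{JGH,Du,ALS,LZB22}. For smooth activations, this is quantified by a bound $c_H/\sqrt m$ on the spectral norm of the Hessian near the initialization \cite{LZB20}. The width required by such a proof grows with $c_H$, so the dependence of $c_H$ on the depth decides whether the proof says anything about deep models.

Banerjee, Cisneros-Velarde, Zhu and Belkin \cite[Theorem 4.1]{BCZB} showed that
\begin{equation}\label{eq:old}
c_H=O\big(\poly(L)(1+\gamma^{2L})\big),\qquad \gamma:=2\sigma_0\Big(1+2\sqrt{\tfrac{\log m}{m}}\Big)+\frac{\rho}{\sqrt m},
\end{equation}
when each hidden matrix moves by at most $\rho$ in spectral norm. On this bound they built an analysis of GD through restricted strong convexity (RSC). The factor $2$ in $\gamma$ is the norm of a normalized Gaussian matrix, and it limits the polynomial bound to $\sigma_0<1/2$. In that range the output of a $\tanh$ network is exponentially small in $L$. This leaves a basic question: for which variances is $c_H$ polynomial in the depth, and what is its true order?

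We make three contributions. First, we prove a Hessian bound in which $\gamma$ is replaced by the mean-field gain of each layer (Theorem~\ref{thm:main}). It is polynomial for every smooth $1$-Lipschitz activation and every $\sigma_0\le1$. A companion bound lowers $\gamma$ to $\gamma-0.19\sigma_0$ with no restriction on the radius (Theorem~\ref{thm:all}). Second, we derive optimization guarantees. These include global convergence of GD for $\tanh$ at $\sigma_0=1$, with width polynomial in $L$ and no assumption on the iterates (Theorem~\ref{thm:gd}). Third, we prove lower bounds showing that both the range of variances and the order of $c_H$ are optimal (Theorem~\ref{thm:lower}).

The table compares the values of $c_H$ for a unit initial last layer, $\phi(0)=0$, $\rho_1=O(1)$ and fixed $\sigma_0$. In the second and third rows, our bounds are for $\rho\le\sqrt m/\poly(L)$.
\begin{center}
\begin{tabular}{lll}
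\hline
Regime & \cite{BCZB} & This paper\\ \hline
$\gamma\le1$ (so $\sigma_0<1/2$) & $O(L^3)$ & $O(1)$\\
$\sigma_0=1$, worst activation & $4^L\poly(L)$ & $\Theta(L)$\\
$\sigma_0=1$, $\tanh$ & $4^L\poly(L)$ & $\Theta(\sqrt L)$\\
$\sigma_0>1$, $\tanh$ & $e^{O(L)}$ & $e^{\Theta(L)}$\\ \hline
\end{tabular}
\end{center}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:hess}, \ref{sec:opt} and \ref{sec:lower} contain the three contributions in order, and Section~\ref{sec:conc} concludes. Complete proofs are given in the appendices.

\section{Related Work}\label{sec:rel}

The closest work is \cite{BCZB}, which sharpened the bound $c_H=\tilde O(\rho^{3L})$ of Liu, Zhu and Belkin \cite{LZB20}. Later analyses of smooth deep networks with standard Gaussian weights still have constants exponential in $L$. Examples are Taheri, Thrampoulidis and Mazumdar \cite{TTM} and Zhou et al.\ \cite{Zhou}. Cisneros-Velarde et al.\ \cite{WN} obtain polynomial bounds for a different architecture, with weight normalization. Dick, Feischl and Zehetgruber \cite{DFZ} avoid exponential growth for the input derivatives of random $\tanh$ networks. We need parameter derivatives, uniformly over perturbations of the weights.

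For ReLU, Allen-Zhu, Li and Song \cite{ALS} proved an $O(\sqrt L)$ bound on interlayer Jacobians that is stable under perturbation, and deduced convergence of GD at polynomial width. See \cite{CLB} for smoothed ReLUs. The first estimate of our Lemma~\ref{lem:chain} is the analogue of their bound for general smooth activations, with a different proof. The mean-field recursions and the critical variance, or edge of chaos, come from \cite{Poole,Sch}. The $\sqrt L$ growth of critical Jacobians appears in \cite{PSG}, and the large-depth asymptotics for $\tanh$ are known \cite{RYH}.

Our main tool is Gordon's comparison inequality \cite{Gordon}, in the min-max form familiar from \cite{TOH}. Versions with several independent matrices appear in \cite{Akh}. We combine it with Gaussian conditioning as in \cite{Bolt}. The convergence proof adds three known ideas: a Polyak-\L ojasiewicz inequality from the last layer \cite{Ng}, a layerwise matrix Chernoff bound on the features \cite{NTKlin}, and a bound on the length of the GD path \cite{OS}.

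\section{Problem Setup: Deep Models with Smooth Activations}\label{sec:setup}

We use the model of \cite{BCZB}. The data are $(\vx_i,y_i)\in\R^d\times\R$ with $\|\vx_i\|^2=d$, for $i\in[n]$. Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. With $m_0=d$, $m_l=m$ for $l\in[L]$, and $\alpha^{(0)}=\vx$, the network is
\[
\tilde\alpha^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \alpha^{(l)}=\phi(\tilde\alpha^{(l)}),\qquad f(\theta;\vx)=\frac{\vv^\top\alpha^{(L)}}{\sqrt m}.
\]
The vector $\theta$ lists the entries of $W^{(1)},\dots,W^{(L)},\vv$, and $\nabla$ is the derivative in $\theta$. A subscript $0$ on weights or activations marks the initialization.

\begin{asmp}[\textbf{Activation}]\label{as:act}
$\phi$ is twice continuously differentiable, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.
\end{asmp}

\begin{defn}[\textbf{Spectral norm ball} \cite{BCZB}]
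$\ball$ is the set of $\theta$ with $\|\vv-\vv_0\|\le\rho_1$ and $\|W^{(l)}-W_0^{(l)}\|\le\rho$ for all $l\in[L]$.
\end{defn}

\section{Spectral Norm of the Hessian}\label{sec:hess}

\begin{asmp}[\textbf{Initialization}]\label{as:init}
The entries of the matrices $W_0^{(l)}$ are independent $\cN(0,\sigma_0^2)$ variables, with $\sigma_0>0$. Independently, $\vv_0$ is uniform on the sphere of radius $\nu$.
\end{asmp}

The setting of \cite{BCZB} is $\nu=1$. The standard choice $\vv_0\sim\cN(0,I_m)$ is covered by conditioning on $\nu=\|\vv_0\|$, which exceeds $2\sqrt m$ with probability at most $e^{-m/2}$.

\begin{defn}[\textbf{Mean-field gains}]
Let $Z\sim\cN(0,1)$ and $q_0=1$. For $l\ge1$, put $Z_l=\sigma_0q_{l-1}Z$ and
\[
q_l=\big(\E\phi(Z_l)^2\big)^{1/2},\qquad \pi_l=\E\phi'(Z_l)^2,\qquad
\gamma_l=\max\big\{\sigma_0^2\pi_l,\ \sigma_0^2\,\E[Z^2\phi'(Z_l)^2],\ \tfrac14\big\}^{1/2}.
\]
\end{defn}

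\begin{asmp}[\textbf{Bounded products of gains}]\label{as:gain}
The numbers $K,T\ge1$ satisfy
\[
\Gamma_{k,l}:=\prod_{j=k}^{l-1}\big(e^{1/T}\gamma_j\big)\le Ke^{-(l-k)/T}\qquad(1\le k\le l\le L+1).
\]
We then write $S:=\max_{l\in[L]}\sum_{k=1}^lq_{k-1}^2\Gamma_{k,l}$, so that $S\ge1$.
\end{asmp}

This is a deterministic condition on one-dimensional integrals, and $T$ is an effective depth. It holds with $T=L$ and $K=O(1)$ whenever the products $\gamma_k\cdots\gamma_l$ are bounded. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on upper bounds for $K$, $\sigma_0$ and $\beta_\phi$.

\begin{theo}[\textbf{Hessian Bound up to the Critical Variance}]\label{thm:main}
Let Assumptions~\ref{as:act}--\ref{as:gain} hold, let $\delta\in(0,\frac12]$, and put $\tau=\sqrt{\log(2nL/\delta)}$. Suppose that
\begin{equation}\label{eq:radius}
\omega:=(\rho+\tau)\sqrt{T^5S/m}\ \le\ c/\sqrt{\log(2T)} .
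\end{equation}
Then, with probability at least $1-\delta$, all $\theta\in\ball$ and $i\in[n]$ satisfy
\[
\|\nabla^2f(\theta;\vx_i)\|\le\frac{c_H}{\sqrt m},\qquad
c_H=C\Big(\sqrt{TS}+S\rho_1+S\nu\min\big\{1,\omega\sqrt{\log m}\big\}\Big).
\]
\end{theo}

\begin{corr}[\textbf{Operating Regimes}]\label{cor:reg}
In each case below, Assumption~\ref{as:gain} holds with an absolute constant $K$.
\begin{enumerate}
\item[(a)] For any $\phi$ and $\sigma_0\le1$, take $T=\min\{L,4/(1-\sigma_0)\}$. Then $S\le CT(1+|\phi(0)|T)^2$. If $\phi(0)=0$ and $\nu=1$, then $c_H=O((1+\rho_1)T)$.
\item[(b)] For $\phi=\tanh$ and $\sigma_0=1$, take $T=L$. Then $S=O(1)$. If $\nu=1$, then $c_H=O(\sqrt L+\rho_1)$ whenever $\rho+\tau\le c\sqrt{m/(L^5\log 2L)}$.
\item[(c)] For the softplus $\phi(z)=\log(1+e^z)$ and $\sigma_0\le\sqrt2$, take $T=L$. Then $S=O(L^3)$.
\end{enumerate}
\end{corr}

\begin{remark}[\textbf{Standard last layer}]
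Let all weights, including those of $\vv_0$, be $\cN(0,1)$. Under \eqref{eq:radius}, case (a) gives $c_H=\poly(L)\cdot\tilde O(1+\rho+\rho_1)$. The bound of \cite{LZB20} for this initialization is $\tilde O(\rho^{3L})$. \qed
\end{remark}

For fixed $\sigma_0<1$, condition \eqref{eq:radius} allows $\rho$ to be a small constant multiple of $\sqrt m$ at every depth. At $\sigma_0=1$ the ratio $\rho/\sqrt m$ has to decrease with $L$ (Remark~\ref{rem:rad}). The next theorem covers all radii, in the setting of \eqref{eq:old} and with the same probability.

\begin{theo}[\textbf{Hessian Bound at Every Radius}]\label{thm:all}
Let Assumptions~\ref{as:act} and \ref{as:init} hold, with $m\ge\max\{d,2\}$. With $\gamma$ as in \eqref{eq:old}, put $\gamma_*=\gamma-0.19\sigma_0$ and $T_*=\sum_{j=0}^{L-1}\min\{1,\gamma_*\}^j$. With probability at least $1-2(L+1)/m$, for all $\theta\in\ball$ and all $\vx$ with $\|\vx\|^2=d$,
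\[
\|\nabla^2f(\theta;\vx)\|\le C(1+\nu+\rho_1)\,T_*^4\max\{1,\gamma_*\}^{2L}/\sqrt m .
\]
If $\phi(0)=0$, then also $|f(\theta;\vx)|\le C(\nu+\rho_1)\gamma_*^L$. Here $C$ depends only on $\beta_\phi$ and $|\phi(0)|$.
\end{theo}

\begin{remark}[\textbf{The regime $\gamma\le1$}]
In this regime $T_*\le6/\sigma_0$, so the Hessian bound does not depend on $L$. If $\phi(0)=0$, however, then $|f|\le C(\nu+\rho_1)e^{-0.19\sigma_0L}$ on the whole ball. For fixed $\sigma_0$, $\nu=1$, $\rho_1=\poly(L)$ and large $L$, no point of the ball fits labels of constant size. This is why larger variances matter. \qed
\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
The Hessian is a sum of quadratic expressions in tangent vectors that travel through the layers. After conditioning on the initial forward pass, Gordon's inequality replaces each relation $\vw=G\vu$, with $G$ Gaussian, by approximately
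$\big\|\vw-\|\vu\|\vg\big\|\le\ip{\vh}{\vu}$, where $\vg,\vh$ are Gaussian vectors. A tangent vector therefore has a Gaussian part, which grows at the mean-field rate, and a free part. The free part can be aligned with the next $\vh$, which preserves it, or it can be spent on increasing the norm. A Lyapunov function shows that the total amount spent is bounded. The spent part is also the only part that can concentrate on few coordinates, and this controls the terms containing $\phi''$.
\end{proof}

The same argument gives first-order bounds, which we use in Section~\ref{sec:opt}.

\begin{lemm}[\textbf{Feature and gradient bounds}]\label{lem:grad}
On the event of Theorem~\ref{thm:main}, for all $\theta\in\ball$, all inputs $\vx_i$ and all $l\in[L]$,
\begin{gather*}
\|\alpha^{(l)}-\alpha_0^{(l)}\|\le C\sqrt{TS}\,\|\theta-\theta_0\|,\qquad
\big|\|\alpha^{(l)}\|/\sqrt m-q_l\big|\le 1/T,\\
\|\nabla f(\theta;\vx_i)\|\le\varrho:=q_L+1/T+C(\nu+\rho_1)\sqrt{TS/m}.
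\end{gather*}
\end{lemm}

\section{Optimization Guarantees up to the Critical Variance}\label{sec:opt}

Let $\cL(\theta)=\frac1n\sum_i(f(\theta;\vx_i)-y_i)^2$ and $\bar\vg(\theta)=\frac1n\sum_i\nabla f(\theta;\vx_i)$. We first extend the RSC and smoothness results of \cite[Theorems 5.1 and 5.2]{BCZB} to the new range of variances.

\begin{theo}[\textbf{RSC and Smoothness for Square Loss}]\label{thm:rsc}
On the event of Theorem~\ref{thm:main}, let $H=c_H/\sqrt m$. For $\theta,\theta+\Delta\in\ball$, put $\mathcal R=\cL(\theta+\Delta)-\cL(\theta)-\ip{\nabla\cL(\theta)}{\Delta}$. Then
$\mathcal R\le\big(\varrho^2+H\sqrt{\cL(\theta)}\big)\|\Delta\|^2$. If also $|\cos(\Delta,\bar\vg(\theta))|\ge\kappa$ and $\|\Delta\|\le\rho_2$, then
\[
\mathcal R\ge\Big[\big(\kappa\|\bar\vg(\theta)\|-H\rho_2/2\big)_+^2-H\sqrt{\cL(\theta)}\Big]\|\Delta\|^2 .
\]
\end{theo}

The convergence theorem of \cite{BCZB} assumes that the iterates stay in the ball and that $\|\bar\vg(\theta_t)\|$ stays large. For critical $\tanh$ networks we prove statements of both kinds, together with convergence to zero loss. Let $X$ have rows $\vx_i^\top$, and put
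\[
\lambda_0=\lambda_{\min}\big(\E[\tanh(X\vw)\tanh(X\vw)^\top]\big),\qquad \vw\sim\cN(0,I_d/d).
\]
This number does not depend on $L$. It is positive when no two inputs are parallel \cite[Appendix F]{Du}.

\begin{theo}[\textbf{Global Convergence at Polynomial Width}]\label{thm:gd}
Let $\phi=\tanh$, $|y_i|\le1$ and $\lambda_0>0$. Let Assumption~\ref{as:init} hold with $\sigma_0=1$ and $\nu\le2\sqrt m$, and let $\delta,\tau$ be as in Theorem~\ref{thm:main}. Suppose that
\[
m\ge C\tau^4\Big(\frac{n^2L^3}{\lambda_0^2}+\frac{nL^6}{\lambda_0}\Big).
\]
Let $0<\eta\le c/(\tau L)$; if $\nu\le1$, then $0<\eta\le cL$ suffices. With probability at least $1-3\delta$, the iterates $\theta_{t+1}=\theta_t-\eta\nabla\cL(\theta_t)$ satisfy, for all $t$,
\[
\cL(\theta_t)\le\Big(1-\frac{c\eta\lambda_0}{nL}\Big)^t\cL(\theta_0),\qquad
\|\theta_t-\theta_0\|\le C\tau\sqrt{\frac{nL}{\lambda_0}},\qquad
\|\bar\vg(\theta_t)\|^2\ge\frac{c\lambda_0}{nL}.
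\]
\end{theo}

\begin{remark}[\textbf{Dependence on depth}]
With $\nu=1$ and $\eta=cL$, loss $\epsilon$ is reached in $O((n/\lambda_0)\log(1/\epsilon))$ steps at every depth. The widths required for fully connected smooth networks in \cite{Du,LZB22,Zhou}, under their respective normalizations, are exponential in $L$. Unlike Theorem~\ref{thm:rsc}, Theorem~\ref{thm:gd} uses an eigenvalue condition on the data. \qed
\end{remark}

\section{Hessian Bound: Matching Lower Bounds}\label{sec:lower}

Set $\mu_0=\varsigma_0=0$, and define
\[
\mu_l=\pi_l(q_{l-1}^2+\sigma_0^2\mu_{l-1}),\qquad \varsigma_l=\mu_l^2+\sigma_0^4\pi_l^2\varsigma_{l-1}.
\]

\begin{theo}[\textbf{Hessian Lower Bound}]\label{thm:lower}
Let Assumptions~\ref{as:act} and \ref{as:init} hold, with $\phi$ not constant. Fix $L$, $\rho_1$ and $\vx$ with $\|\vx\|^2=d$, and let $m\to\infty$. For any $\rho\ge0$ and any $\nu$,
\[
\sqrt m\sup_{\theta\in\ball}\|\nabla^2f(\theta;\vx)\|\ge\underline c_H-o_\PP(1),\qquad
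\underline c_H:=\max\Big\{\sqrt{\varsigma_L/\mu_L},\ \rho_1\mu_L\sup|\phi''|\Big\}.
\]
\end{theo}

\begin{corr}[\textbf{Sharpness}]\label{cor:sharp}
(a) For $\sigma_0=1$ and every $L$, some $\phi$ with $\phi(0)=0$ and $\beta_\phi=1$ has $\underline c_H\ge(1+\rho_1)L/4$.
(b) For $\tanh$ with $\sigma_0=1$, we have $\underline c_H\ge c(\sqrt L+\rho_1)$.
(c) For $\tanh$ with $\sigma_0>1$, and for softplus with $\sigma_0>\sqrt2$, $\underline c_H$ grows exponentially in $L$.
\end{corr}

\begin{remark}[\textbf{The radius must shrink}]\label{rem:rad}
Take $\tanh$, $\sigma_0=1$ and $\rho=r\sqrt m$ with $r>0$ fixed. With probability tending to one, the ball contains the weights $(1+r/3)W_0^{(l)}$. These have the law of an initialization with $\sigma_0=1+r/3$, so their Hessian is exponential in $L$ by (c). \qed
\end{remark}

\section{Conclusions}\label{sec:conc}

Near initialization, the depth dependence of the Hessian is governed by mean-field gains, which can be much smaller than the spectral norms of the layers. This determines the largest variance with a polynomial bound for $\tanh$ and softplus, and the exact order of $c_H$ at $\sigma_0=1$, both for $\tanh$ and for the worst activation with $\phi(0)=0$. We do not claim that the powers of the depth in \eqref{eq:radius} and in the width of Theorem~\ref{thm:gd} are optimal.

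\appendix

\section{Spectral Norm of the Hessian}

\subsection{Analysis Outline}

Fix an input, and write $A_l=W^{(l)}/\sqrt m$ and $D_l=\diag\phi'(\tilde\alpha^{(l)})$. Let $\Delta=(U_1,\dots,U_L,\dot\vv)$ be a unit direction in parameter space. The derivative of $\tilde\alpha^{(l)}$ along $\Delta$ is
\begin{equation}\label{eq:tan}
\vt_l=\sum_{k\le l}A_lD_{l-1}\cdots A_{k+1}D_k\,\xi_k,\qquad \xi_k=U_k\alpha^{(k-1)}/\sqrt{m_{k-1}} .
\end{equation}
Second derivatives obey $\ddot\alpha^{(l)}=\phi''(\tilde\alpha^{(l)})\vt_l^2+D_l(A_l\ddot\alpha^{(l-1)}+2U_lD_{l-1}\vt_{l-1}/\sqrt m)$, where products of vectors are entrywise and the last term is absent for $l=1$. With $\vb_L=\vv$ and $\vb_{l-1}=A_l^\top D_l\vb_l$, this gives
\begin{equation}\label{eq:hess}
\sqrt m\,\Delta^\top\nabla^2f\,\Delta=
\underbrace{2\ip{\dot\vv}{D_L\vt_L}}_{I_1}
+\underbrace{\sum_{l=1}^L\ip{\vb_l}{\phi''(\tilde\alpha^{(l)})\vt_l^2}}_{I_2}
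+\underbrace{\frac2{\sqrt m}\sum_{l=2}^L\ip{D_l\vb_l}{U_lD_{l-1}\vt_{l-1}}}_{I_3}.
\end{equation}

Through Section~\ref{app:end} we assume the hypotheses of Theorem~\ref{thm:main}, with the constant in \eqref{eq:radius} sufficiently small. Put
\[
\eps_0=\omega T^{-3/2}=(\rho+\tau)T\sqrt{S/m},\qquad \bar q_k=q_k+1/T .
\]
Since $\frac12\le\gamma_l\le C$, shifting an index of $\Gamma$ by one changes it by at most a constant factor. Assumption~\ref{as:gain} and Cauchy--Schwarz give $\Gamma_{k,l}\le K$ and, for $l\le L$,
\begin{equation}\label{eq:sums}
\sum_{k\le l}\Gamma_{k,l}\le CT,\qquad \sum_{k\le l}\bar q_{k-1}^2\Gamma_{k,l}\le CS,\qquad \sum_{k\le l}\bar q_{k-1}\Gamma_{k,l}\le C\sqrt{TS}.
\end{equation}

\subsection{The Forward Pass at Initialization}

Let $\hat q_l=\|\alpha_0^{(l)}\|/\sqrt{m_l}$. Let $\va_l$ be the unit vector along $\alpha_0^{(l)}$, or a fixed unit vector if $\alpha_0^{(l)}=0$, and let $P_l=I-\va_l\va_l^\top$. Take vectors $\vk_1,\dots,\vk_L,\vh_L\in\R^m$ and matrices $G_l\in\R^{m\times m_{l-1}}$, all with independent $\cN(0,1/m)$ entries. We realize the initialization recursively as
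\begin{equation}\label{eq:cond}
W_0^{(l)}/\sqrt m=\sigma_0\big(\vk_l\va_{l-1}^\top+G_lP_{l-1}\big),\qquad \vv_0=\nu\vh_L/\|\vh_L\|.
\end{equation}
Given the earlier layers, $W_0^{(l)}$ has independent $\cN(0,\sigma_0^2)$ entries, so the law is correct. Moreover $\tilde\alpha_0^{(l)}=\sigma_0\hat q_{l-1}\sqrt m\,\vk_l$. Hence the initial forward pass depends only on the vectors $\vk_l$, and it is independent of all the $G_l$.

\begin{lemm}\label{lem:fwd}
With probability at least $1-\delta/(2n)$, we have $|\hat q_l-q_l|\le C\eps_0\le1/T$ and $\|\vk_l\|\le2$ for all $l$, $\|W_0^{(l)}\|\le3\sigma_0\sqrt m$ for $l\ge2$, and $\|\vh_L\|\ge\frac12$.
\end{lemm}
\begin{proof}
The last three bounds are standard, since $\tau/\sqrt m$ is small. Let $F(s)=\|\phi(\sigma_0sZ)\|_{L^2}$. Given $\hat q_{l-1}$, the variable $\hat q_l$ has second moment $F(\hat q_{l-1})^2$, and it is a $(\sigma_0\hat q_{l-1}/\sqrt m)$-Lipschitz function of the standard Gaussian vector $\sqrt m\,\vk_l$. By Gaussian concentration, with the required probability,
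\[
|\hat q_l-F(\hat q_{l-1})|\le C\tau\hat q_{l-1}/\sqrt m\qquad\text{for all }l .
\]
Taylor's formula inside the $L^2$ norm gives $|F(s)-q_l|\le\gamma_l|s-q_{l-1}|+C|s-q_{l-1}|^2$. So the errors $e_l=|\hat q_l-q_l|$ satisfy $e_0=0$ and
\[
e_l\le\big(\gamma_l+Ce_{l-1}+C\tau/\sqrt m\big)e_{l-1}+C\tau q_{l-1}/\sqrt m .
\]
While $e_{l-1}\le C\eps_0$, the bracket is at most $\gamma_l+1/(2T)\le e^{1/T}\gamma_l$. By induction and \eqref{eq:sums},
$e_l\le C\tau m^{-1/2}\sum_{k\le l}q_{k-1}\Gamma_{k+1,l+1}\le C\tau\sqrt{TS/m}\le C\eps_0$.
\end{proof}

\subsection{A Comparison Inequality}

We use the following case of Gordon's inequality \cite[Theorem 1.1]{Gordon}. Let $X_{ab},Y_{ab}$ be finite centered Gaussian arrays with $\E X_{ab}X_{a'b'}\ge\E Y_{ab}Y_{a'b'}$, and with equality when $a=a'$. Then, for all constants $\psi_{ab}$, the variable $\min_a\max_b(X_{ab}-\psi_{ab})$ stochastically dominates $\min_a\max_b(Y_{ab}-\psi_{ab})$. Approximation by finite nets extends this to continuous processes and continuous $\psi$ on compact index sets.

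\begin{lemm}\label{lem:gordon}
Let $j$ range over at most $L$ indices. Let $G_j\in\R^{m\times m}$ and $\vg_j,\vh_j\in\R^m$ have independent $\cN(0,1/m)$ entries, and put $b_0=\sqrt{2\log(2L)/m}$. For any $\sigma$-compact set $\mathcal K$ of tuples $(\vy_j,\vw_j)_j$,
\begin{multline*}
\PP\big(\exists(\vy,\vw)\in\mathcal K\ \forall j:\ \vw_j=G_j\vy_j\big)\\
\le2\,\PP\Big(\exists(\vy,\vw)\in\mathcal K\ \forall j:\ \big\|\vw_j-\|\vy_j\|\vg_j\big\|\le\ip{\vh_j}{\vy_j}+b_0\|\vy_j\|\Big).
\end{multline*}
\end{lemm}
\begin{proof}
By monotone convergence we may take $\mathcal K$ compact. Let $\zeta_j\sim\cN(0,1/m)$ be independent of everything else. For $(\vy,\vw)\in\mathcal K$ and vectors with $\|\vu_j\|\le1$, define
\begin{gather*}
X=\sum_j\big(\ip{\vu_j}{G_j\vy_j}+\zeta_j\|\vu_j\|\|\vy_j\|\big),\qquad
Y=\sum_j\big(\|\vy_j\|\ip{\vg_j}{\vu_j}-\|\vu_j\|\ip{\vh_j}{\vy_j}\big),\\
\psi=\sum_j\big(\ip{\vu_j}{\vw_j}+b_0\|\vu_j\|\|\vy_j\|\big).
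\end{gather*}
At two index points,
\[
\E XX'-\E YY'=\frac1m\sum_j\big(\|\vy_j\|\|\vy_j'\|-\ip{\vy_j}{\vy_j'}\big)\big(\|\vu_j\|\|\vu_j'\|-\ip{\vu_j}{\vu_j'}\big)\ge0,
\]
with equality if $\vy=\vy'$. Hence $\PP(\min_{\mathcal K}\max_\vu(X-\psi)\le0)\le\PP(\min_{\mathcal K}\max_\vu(Y-\psi)\le0)$. The event on the right is exactly the second event of the lemma. The event on the left contains the intersection of the first event with $\{\max_j\zeta_j\le b_0\}$, which is independent of it and has probability at least $\frac12$.
\end{proof}

\subsection{Propagation of Tangent Vectors}

Let $\eps\in[\eps_0,\frac13]$ and $\beps=\eps\sqrt{\log(1/\eps)}$. The constants in this subsection do not depend on $\eps$. Put $\bar D_l=\diag\phi'(\sigma_0q_{l-1}\sqrt m\,\vk_l)$. Call a diagonal matrix $D_l$ \emph{admissible} if
\[
\|D_l\|\le1\qquad\text{and}\qquad\|D_l-\bar D_l\|_F\le\eps\sqrt m .
\]
A \emph{chain} from layer $k$ is a sequence of vectors, ending at $\vu_L$, with
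\[
\vu_l=D_l\vz_l,\qquad \vz_{l+1}=A_{l+1}\vu_l .
\]
Here the $D_l$ are arbitrary admissible matrices, and the $A_l$ are arbitrary matrices with $\|A_l-W_0^{(l)}/\sqrt m\|\le\eps$. A chain of type I starts at a unit vector $\vz_k$. A chain of type II starts at a coordinate vector $\vu_k$.

\begin{lemm}\label{lem:chain}
There is a constant $c_0\in(0,1)$ such that, if $\beps\le c_0T^{-3/2}$, the following holds with probability at least $1-\delta/(2n)$. For every $k$, every chain of type I satisfies
\begin{equation}\label{eq:I}
\|\vz_l\|\le C\sqrt T\,\Gamma_{k,l}\quad(k\le l\le L),\qquad
\sum_{l=k}^L\Gamma_{k,l}^{-2}\min_{\|\vd\|_4\le C\sqrt\eps\,\Gamma_{k,l}}\|\vz_l-\vd\|^2\le C,
\end{equation}
and every chain of type II satisfies
\begin{equation}\label{eq:II}
\|\vu_L\|\le C\Gamma_{k,L},\qquad |\ip{\vh_L}{\vu_L}|\le C\beps T\,\Gamma_{k,L}.
\end{equation}
\end{lemm}

\begin{proof}
\textbf{Step 1: a good event.} Introduce further independent $\cN(0,I/m)$ vectors $\vg_1,\dots,\vg_L$ and $\vh_1,\dots,\vh_{L-1}$. Let $\mathcal E$ be the event that, for all $l$ and all $\xi,\xi'\in\{\vk_l,\vg_l,\vh_l\}$:
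\begin{enumerate}
\item[(E1)] $\ip{\xi}{\bar D_l^j\xi'}$ is within $C\eps$ of its mean for $j=0,1,2,3$, and $|\ip{\vh_l}{\va_l}|\le C\eps$;
\item[(E2)] $\|\xi\|_4^2\le C\eps/T$;
\item[(E3)] $\|\xi\|_\infty\le C\beps$, and $\|(D_l-\bar D_l)\xi\|\le C\beps$ for all admissible $D_l$.
\end{enumerate}
We claim that $\PP(\mathcal E^c)\le\delta/(4n)$. Recall that $\tau/\sqrt m\le\eps/T$. Property (E1) follows from Bernstein's inequality and the Gaussian tail bound. Gaussian concentration gives $\|\xi\|_4\le(3/m)^{1/4}+C\tau/\sqrt m$, which implies (E2).

For (E3), clip the entries of $\xi$ at $\pm b/\sqrt m$, where $b=2\sqrt{\log(1/\eps)}$. The norm of the remainder is a $1$-Lipschitz function of $\xi$ with second moment $\E(|Z|-b)_+^2\le e^{-b^2/2}=\eps^2$. By concentration it is at most $C\eps$. Thus $\|\xi\|_\infty\le b/\sqrt m+C\eps$ and $\|(D_l-\bar D_l)\xi\|\le b\eps+2C\eps$. This proves the claim.

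The means in (E1) vanish when $\xi$ and $\xi'$ are different vectors. When $\xi=\xi'$ and $j=2$, the mean is at most $\gamma_l^2/\sigma_0^2$, by the definition of $\gamma_l$.

\textbf{Step 2: removing the matrices.} Condition on $\vk_1,\dots,\vk_L,\vh_L$. Define a \emph{formal chain} like a chain, but replace the relation $\vz_{l+1}=A_{l+1}\vu_l$ by
\begin{equation}\label{eq:formal}
\big\|\vz_{l+1}-\sigma_0\ip{\va_l}{\vu_l}\vk_{l+1}-\sigma_0\vw_{l+1}\big\|\le\eps\|\vu_l\|,
\end{equation}
where the $\vw_{l+1}$ are additional vectors. By \eqref{eq:cond}, each chain is a formal chain with $\vw_{l+1}=G_{l+1}P_l\vu_l$.

The formal chains form a closed set, and the inequalities \eqref{eq:I} and \eqref{eq:II} involve continuous functions. So the formal chains that violate them form a $\sigma$-compact set. Let $\mathcal K$ be its image under the map to $(P_l\vu_l,\vw_{l+1})_{1\le l<L}$, taken over all $k$ and both types, with zero vectors for $l<k$. Apply Lemma~\ref{lem:gordon}, pairing $G_{l+1}$ with $(\vg_{l+1},\vh_l)$, and then average over the conditioning. The probability that some chain violates the lemma is at most $2\PP(\mathcal E^c)$, provided we prove the following deterministic statement:

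\emph{On $\mathcal E$, the bounds \eqref{eq:I} and \eqref{eq:II} hold for every formal chain of the respective type that satisfies}
\begin{equation}\label{eq:aux}
\big\|\vw_{l+1}-\|P_l\vu_l\|\vg_{l+1}\big\|\le\ip{\vh_l}{P_l\vu_l}+2\eps\|\vu_l\|\qquad(k\le l<L).
\end{equation}

\textbf{Step 3: one layer.} For $k\le l\le L$, define
\[
N_{l+1}=\|\vu_l\|,\qquad E_{l+1}=\sigma_0|\ip{\vh_l}{\vu_l}|+C\eps\|\vu_l\| .
\]
By \eqref{eq:formal}, \eqref{eq:aux} and (E1), for $k<l\le L$ we can write
\begin{equation}\label{eq:dec}
\vz_l=\vn_l+\ve_l,\qquad \vn_l=\sigma_0(a\vk_l+a'\vg_l),\qquad a^2+a'^2=N_l^2,\qquad \|\ve_l\|\le E_l .
\end{equation}
For type I this also holds at $l=k$, with $N_k=0$ and $E_k=1$. Fix an $l$ for which \eqref{eq:dec} holds, and note that $\|\vz_l\|\le C(N_l+E_l)$.

Put $\gamma_l'=\max\{\gamma_l,\sigma_0\|\bar D_l\vh_l\|\}$. By (E1) and $\gamma_l\ge\frac12$, we have $\gamma_l'\le\gamma_l+C\eps$. Define
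\[
\vr_l=\frac{\sigma_0}{\gamma_l'}\bar D_l\vh_l,\qquad s_l=\ip{\vr_l}{\ve_l},\qquad \vp_l=\ve_l-s_l\vr_l,\qquad \vd_l=\vn_l+s_l\vr_l,\qquad p_l=\|\vp_l\|.
\]
Then $\vz_l=\vd_l+\vp_l$. From $\|\vr_l\|\le1$ and from (E2), respectively,
\begin{equation}\label{eq:split}
s_l^2+p_l^2\le E_l^2,\qquad \|\vd_l\|_4\le C\sqrt{\eps/T}\,(N_l+E_l).
\end{equation}

Expanding the square and using (E1) gives $\|\bar D_l\vd_l\|^2\le(1+C\eps)(\gamma_l^2N_l^2+s_l^2)$. Diagonal matrices commute, so (E3) gives $\|(D_l-\bar D_l)\vd_l\|\le C\beps(N_l+E_l)$. Also $\|D_l\vp_l\|\le p_l$. Therefore
\begin{equation}\label{eq:N}
N_{l+1}\le\sqrt{\gamma_l^2N_l^2+s_l^2}+p_l+C\beps(N_l+E_l).
\end{equation}
Next, $\ip{\vh_l}{\vu_l}=\ip{(D_l-\bar D_l)\vh_l}{\vz_l}+\ip{\bar D_l\vh_l}{\vn_l}+\ip{\bar D_l\vh_l}{\ve_l}$. By (E3) and (E1),
\begin{equation}\label{eq:h}
|\ip{\vh_l}{\vu_l}|\le|\ip{\bar D_l\vh_l}{\ve_l}|+C\beps(N_l+E_l).
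\end{equation}
Since $\sigma_0\ip{\bar D_l\vh_l}{\ve_l}=\gamma_l's_l$, it follows that
\begin{equation}\label{eq:E}
E_{l+1}\le\gamma_l|s_l|+C\beps(N_l+E_l).
\end{equation}

\textbf{Step 4: a Lyapunov function.} Let $V_l^2=E_l^2+N_l^2/(16T)$, so that $N_l+E_l\le5\sqrt T\,V_l$. Let $\tilde N$ and $\tilde E$ be the right sides of \eqref{eq:N} and \eqref{eq:E} without the terms in $\beps$. Use $(x+y)^2\le(1+1/T)x^2+2Ty^2$, and then $\gamma_l^2\ge\frac14$ and \eqref{eq:split}:
\[
\tilde E^2+\frac{\tilde N^2}{16T}+\frac{p_l^2}8
\le\Big(1+\frac1T\Big)\frac{\gamma_l^2N_l^2}{16T}+\Big(\gamma_l^2+\frac1{8T}\Big)s_l^2+\frac{p_l^2}4
\le\Big(1+\frac1T\Big)\gamma_l^2V_l^2 .
\]
The triangle inequality in $\R^3$ restores the omitted terms:
\begin{equation}\label{eq:lyap}
\sqrt{V_{l+1}^2+p_l^2/8}\le\big(\gamma_l\sqrt{1+1/T}+C\beps\sqrt T\big)V_l\le e^{1/T}\gamma_lV_l .
\end{equation}
The last step holds for small $c_0$, because $\gamma_l(e^{1/T}-\sqrt{1+1/T})\ge1/(4T)$.

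For type I we have $V_k=1$. Square \eqref{eq:lyap}, divide by $\Gamma_{k,l+1}^2$, and telescope. This gives $V_l\le\Gamma_{k,l}$ and $\sum_lp_l^2/\Gamma_{k,l+1}^2\le8$. Together with \eqref{eq:split} and the choice $\vd=\vd_l$, these prove \eqref{eq:I}.

For type II, the case $k=L$ is (E3). Otherwise $N_{k+1}=1$ and, by (E3), $E_{k+1}\le C\beps$. So $V_{k+1}\le C/\sqrt T$, and \eqref{eq:lyap} gives $N_l+E_l\le C\Gamma_{k,l}$ for $k<l\le L+1$. This bounds $\|\vu_L\|=N_{L+1}$. Inserting the same bound in \eqref{eq:E} yields
\[
E_{l+1}/\Gamma_{k,l+1}\le e^{-1/T}E_l/\Gamma_{k,l}+C\beps .
\]
Hence $E_L\le C\beps T\,\Gamma_{k,L}$, and \eqref{eq:h} at $l=L$ completes the proof of \eqref{eq:II}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Lemma~\ref{lem:grad}}\label{app:end}

Take $\eps=C_1\eps_0$, where the constant $C_1\ge1$ is chosen in \eqref{eq:adm} below. If the constant in \eqref{eq:radius} is small enough in terms of $C_1$, then $\eps\le\frac13$ and
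\begin{equation}\label{eq:small}
\beps T^{3/2}\le\min\{c_0,\ C\omega\sqrt{\log m}\}.
\end{equation}
The first bound uses that $x\sqrt{\log(1/x)}$ increases on $(0,\frac13]$, and the second uses $\eps\ge m^{-1/2}$. By a union bound, the conclusions of Lemmas~\ref{lem:fwd} and \ref{lem:chain} hold for all $n$ inputs with probability at least $1-\delta$. Fix an input and $\theta\in\ball$. The matrices $A_l=W^{(l)}/\sqrt m$ are allowed in a chain, since $\rho/\sqrt m\le\eps$.

\textbf{The activation derivatives are admissible.} Let $\vy_l=\tilde\alpha^{(l)}-\tilde\alpha_0^{(l)}$ and $D_l'=\int_0^1\diag\phi'(\tilde\alpha_0^{(l)}+s\vy_l)\,ds$. Then
\[
\vy_l=\sum_{k\le l}A_lD_{l-1}'\cdots A_{k+1}D_k'\,\xi_k',\qquad \xi_k'=(W^{(k)}-W_0^{(k)})\alpha_0^{(k-1)}/\sqrt{m_{k-1}} .
\]
Suppose that $D_1',\dots,D_{l-1}'$ are admissible. Apply \eqref{eq:I} to each term, continuing the chain with $\bar D_j$ for $j\ge l$. With \eqref{eq:sums}, this gives
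\begin{equation}\label{eq:move}
\|\vy_l\|\le C\sqrt T\sum_{k\le l}\Gamma_{k,l}\bar q_{k-1}\|W^{(k)}-W_0^{(k)}\|
\le C\min\big\{\rho T\sqrt S,\ \sqrt{TS}\,\|\theta-\theta_0\|\big\}.
\end{equation}
So both $D_l'$ and $D_l=\diag\phi'(\tilde\alpha^{(l)})$ differ from $\bar D_l$, in Frobenius norm, by at most
\begin{equation}\label{eq:adm}
\beta_\phi\big(\|\vy_l\|+\sigma_0|\hat q_{l-1}-q_{l-1}|\sqrt m\,\|\vk_l\|\big)\le C_1\eps_0\sqrt m .
\end{equation}
The constant $C_1$ does not depend on $\eps$, so our choice of $\eps$ is not circular. By induction on $l$, all $D_l'$ and $D_l$ are admissible. As $\phi$ is $1$-Lipschitz, \eqref{eq:move} and Lemma~\ref{lem:fwd} also prove the first two claims of Lemma~\ref{lem:grad}.

\textbf{Forward vectors.} In \eqref{eq:tan} we now have $\|\xi_k\|\le\bar q_{k-1}\|U_k\|_F$. Cauchy--Schwarz and \eqref{eq:sums} give
\[
\sum_{k\le l}\Gamma_{k,l}\|\xi_k\|\le C\sum_{k\le l}\Gamma_{k,l}^{1/2}\|\xi_k\|\le C\sqrt S .
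\]
By \eqref{eq:I}, $\|\vt_l\|\le C\sqrt{TS}$. Since $\sqrt m\ip{\nabla f}{\Delta}=\ip{\dot\vv}{\alpha^{(L)}}+\ip{\vv}{D_L\vt_L}$, the last claim of Lemma~\ref{lem:grad} follows.

By \eqref{eq:I} again, the $k$th term of $\vt_l$ equals $\vd_{k,l}+\vp_{k,l}$, where $\|\vd_{k,l}\|_4\le C\sqrt\eps\,\Gamma_{k,l}\|\xi_k\|$ and $\sum_l\|\vp_{k,l}\|^2/\Gamma_{k,l}^2\le C\|\xi_k\|^2$. Summing over $k$, write $\vt_l=\vd_l+\vp_l$. Minkowski's inequality and $\Gamma_{l,L}\Gamma_{k,l}^2\le K\Gamma_{k,L}$ give
\[
\|\vd_l\|_4^2\le C\eps S,\qquad
\Big(\sum_l\Gamma_{l,L}\|\vp_l\|^2\Big)^{1/2}\le C\sum_k\Gamma_{k,L}^{1/2}\|\xi_k\|\le C\sqrt S .
\]

\textbf{Backward vectors.} Each coordinate of $\vb_l$ equals $\ip{\vv}{\vu_L}$ for a chain of type II from layer $l$. Write $\vv=(\vv-\vv_0)+\nu\vh_L/\|\vh_L\|$ and use \eqref{eq:II}. For the Euclidean norm, use \eqref{eq:I} from layer $l+1$ and $\|A_{l+1}\|\le C$. We obtain
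\[
\|\vb_l\|_\infty\le C(\rho_1+\nu\beps T)\Gamma_{l,L},\qquad \|\vb_l\|\le C(\nu+\rho_1)\sqrt T\,\Gamma_{l,L}.
\]

\textbf{The three terms of \eqref{eq:hess}.} These estimates and \eqref{eq:sums} give $|I_1|\le C\sqrt{TS}$ and
\begin{align*}
|I_2|&\le2\beta_\phi\sum_l\big(\|\vb_l\|_\infty\|\vp_l\|^2+\|\vb_l\|\,\|\vd_l\|_4^2\big)
\le CS(\rho_1+\nu\beps T)+CS(\nu+\rho_1)\eps T^{3/2},\\
|I_3|&\le C\sqrt{TS/m}\,\Big(\sum_l\|\vb_l\|^2\Big)^{1/2}\le C(\nu+\rho_1)T\sqrt{TS/m}\le C(\nu+\rho_1)\eps\sqrt T .
\end{align*}
Their sum is at most $C(\sqrt{TS}+S\rho_1+S\nu\beps T^{3/2})$. The Hessian is symmetric and $\Delta$ is an arbitrary unit vector, so \eqref{eq:small} finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}

(a) We have $\gamma_l\le\max\{\sigma_0,\frac12\}\le e^{-(1-\sigma_0)/2}\le1$, so $K=e^2$ works for either value of $T$. From $q_l\le|\phi(0)|+\sigma_0q_{l-1}$ we get $q_l\le1+|\phi(0)|T$. The first sum in \eqref{eq:sums} then bounds $S$.

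(b) Since $|\tanh z|<|z|$ for $z\ne0$, the sequence $q_l$ decreases to $0$. Taylor expansion gives
\[
q_l^2=q_{l-1}^2-2q_{l-1}^4+O(q_{l-1}^6),\qquad \pi_l=1-2q_{l-1}^2+O(q_{l-1}^4).
\]
Thus $q_l^{-2}-q_{l-1}^{-2}\to2$, and $q_{l-1}^2\asymp1/l$. As $\phi'(z)^2$ decreases in $|z|$, Chebyshev's association inequality gives $\E[Z^2\phi'(Z_l)^2]\le\pi_l$. So each of the positive numbers $\pi_l$, $\gamma_l^2$ and $(1-q_l^2)^2$ equals $(q_l^2/q_{l-1}^2)(1+O(l^{-2}))$. Telescoping,
\begin{equation}\label{eq:tanh}
\prod_{j=k}^{l-1}\pi_j\asymp\prod_{j=k}^{l-1}\gamma_j^2\asymp\prod_{j=k}^{l-1}(1-q_j^2)^2\asymp\frac kl ,
\end{equation}
with absolute constants. With $T=L$ we get $\Gamma_{k,l}\le C\sqrt{k/l}$. Hence $K=O(1)$ and $S\le C\max_l\sum_{k\le l}(kl)^{-1/2}=O(1)$.

(c) Here $\phi'(z)^2+\phi'(-z)^2\le1$, so $\gamma_l\le1$ by the symmetry of $Z$. Also $0\le\phi(z)\le z_++\log2$, so $q_l\le q_{l-1}+\log2$. Thus $K=e^2$ works, and $S=O(L^3)$. \qed

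\subsection{Proof of Theorem~\ref{thm:all}}

In this proof let $G_j=W_0^{(j)}/(\sigma_0\sqrt m)$. Fix $2\le k\le l\le L$ and put $N=l-k+1$. Define
\[
M=\sup\sum_{j=k}^l\ip{\vw_j}{G_j\vu_{j-1}},
\]
where the supremum is over unit vectors with $|\vw_j|=|\vu_j|$ entrywise for $k\le j<l$. Unit vectors satisfy $\|\vw\vu^\top-\vw'\vu'^\top\|_F^2\le\|\vw-\vw'\|^2+\|\vu-\vu'\|^2$. So the Sudakov--Fernique inequality gives, with independent $\cN(0,I/m)$ vectors,
\[
\E M\le\E\sup\sum_{j=k}^l\big(\ip{\vg_j}{\vw_j}+\ip{\vh_{j-1}}{\vu_{j-1}}\big)
\le2+\sum_{j=k}^{l-1}\E\big\||\vg_j|+|\vh_j|\big\|\le2+(N-1)\sqrt{2+\tfrac4\pi}.
\]
The last expression is at most $1.81N+0.19$. As $M$ is $\sqrt N$-Lipschitz in $(G_j)_j$, it exceeds $\E M+N\sqrt{2\log m/m}$ with probability at most $m^{-N}$. These probabilities sum to at most $2L/m$ over all $k,l$. Also $\|W_0^{(1)}\|\le\sigma_0(2\sqrt m+\sqrt{2\log m})$ except with probability $1/m$. Assume that none of these exceptions occurs. Then $\|W^{(1)}\|\le\gamma\sqrt m\le2\gamma_*\sqrt m$.

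Let the $D_j$ be any diagonal matrices with $\|D_j\|\le1$, and suppose that $\Pi=D_lA_l\cdots D_kA_k$ is nonzero. Let $\vu_{k-1}$ be a unit vector at which $\Pi$ attains its norm, and let $\vu_j$ be the unit vector along $D_jA_j\vu_{j-1}$. Then $\|\Pi\|=\prod_j\ip{\vu_j}{D_jA_j\vu_{j-1}}$. Let $\vw_j$ have the absolute values of $\vu_j$ and the signs of $G_j\vu_{j-1}$. The $j$th factor is positive and at most $\sigma_0\ip{\vw_j}{G_j\vu_{j-1}}+\rho/\sqrt m$. By the AM--GM inequality,
\[
\|\Pi\|\le\Big(\frac{\sigma_0M}N+\frac\rho{\sqrt m}\Big)^N\le\Big(\gamma_*+\frac{0.19\sigma_0}N\Big)^N\le2\gamma_*^N .
\]

Put $\gamma_+=\max\{1,\gamma_*\}$. By the mean value theorem, $\alpha^{(j)}=\phi(0)\mathbf 1+D_j\tilde\alpha^{(j)}$ for some such $D_j$. Hence
\[
\|\alpha^{(l)}\|/\sqrt m\le4\gamma_*^l+2|\phi(0)|\sum_{j=0}^{l-1}\gamma_*^j\le CT_*\gamma_+^l .
\]
The first inequality gives the claim on $|f|$. By \eqref{eq:tan} and Cauchy--Schwarz, $\|\vt_l\|\le CT_*^{3/2}\gamma_+^l$. Also $\|\vb_l\|\le2(\nu+\rho_1)\gamma_*^{L-l}$. So \eqref{eq:hess} is bounded in absolute value by
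\[
CT_*^{3/2}\gamma_+^L+C(\nu+\rho_1)T_*^3\sum_{l=1}^L\gamma_*^{L-l}\gamma_+^{2l}\le C(1+\nu+\rho_1)T_*^4\gamma_+^{2L}.
\]
The event we used does not depend on the input. \qed

\section{Optimization Guarantees}

\subsection{Proof of Theorem~\ref{thm:rsc}}

Let $e_i=f(\theta;\vx_i)-y_i$, and write
\[
u_i=f(\theta+\Delta;\vx_i)-f(\theta;\vx_i)=\ip{\nabla f(\theta;\vx_i)}{\Delta}+r_i .
\]
The ball is convex, so $|u_i|\le\varrho\|\Delta\|$ and $|r_i|\le H\|\Delta\|^2/2$. Expanding the squares gives $\mathcal R=\frac1n\sum_iu_i^2+\frac2n\sum_ie_ir_i$. The second term has absolute value at most $H\sqrt{\cL(\theta)}\|\Delta\|^2$, which proves the upper bound. For the lower bound, use $\frac1n\sum_iu_i^2\ge(\frac1n\sum_iu_i)^2$ and $|\frac1n\sum_iu_i|\ge(\kappa\|\bar\vg(\theta)\|-H\rho_2/2)\|\Delta\|$. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}

Note that $\lambda_0\le1$ and $\|\alpha^{(l)}\|\le\sqrt m$ for $l\ge1$. By concentration on the sphere, $\sqrt{\cL(\theta_0)}\le Y:=C\tau$ with probability at least $1-\delta$. If $\nu\le1$, we take $Y=2$ instead. With an absolute constant $c_1$ fixed below, put
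\[
\mu=\frac{c_1\lambda_0}{nL},\qquad \rho=\rho_1=R:=\frac{5Y}{\sqrt\mu}.
\]
By Corollary~\ref{cor:reg}(b), the bound $m\ge C\tau^4nL^6/\lambda_0$ implies \eqref{eq:radius}. We work on the event of Theorem~\ref{thm:main}.

\textbf{Features at initialization.} Let $\Phi_l(\theta)$ have columns $\alpha^{(l)}(\vx_i)/\sqrt m$, and put $\Sigma_l=\Phi_l(\theta_0)^\top\Phi_l(\theta_0)$. For $l\ge1$, let $\lambda_l$ be the least eigenvalue of $\Sigma_l$. Let $\bar\lambda_l$ be the least eigenvalue of its conditional mean given the earlier layers, so that $\bar\lambda_1=\lambda_0$.

For $l\ge2$, $\Sigma_l$ is conditionally an average of $m$ independent copies of $\phi(\vz)\phi(\vz)^\top$, with $\vz\sim\cN(0,\Sigma_{l-1})$. Let $B=\diag(\E\phi'(z_i))$. By Gaussian integration by parts, $\phi(\vz)-B\vz$ is uncorrelated with $\vz$. Hence $\E\phi(\vz)\phi(\vz)^\top\succeq B\Sigma_{l-1}B$.

With $F(s)=\|\tanh(sZ)\|_{L^2}$, we have $B_{ii}=1-F(\hat q_{l-1})^2$, where $\hat q_{l-1}$ is computed at $\vx_i$. On $[0,1]$ the function $F$ is $1$-Lipschitz and at most $q_1<1$, so $\log(1-F^2)$ is Lipschitz there. Since $|\hat q_{l-1}-q_{l-1}|\le1/L$,
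\[
\bar\lambda_l\ge e^{-C/L}(1-q_l^2)^2\lambda_{l-1}.
\]
By \eqref{eq:tanh}, we can fix $c_1$ so that $\frac12e^{-C}\prod_{l=2}^L(1-q_l^2)^2\ge c_1/L$.

The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} concerns a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, whose mean has least eigenvalue $\bar\lambda$. It implies that the sum has least eigenvalue below $(1-t)\bar\lambda$ with probability at most $ne^{-t^2\bar\lambda/(2b)}$. Apply it conditionally in each layer, with $b=n/m$ and $t=1/(2L)$. As $m\ge C\tau^2nL^3/\lambda_0$, with probability at least $1-\delta$ we have $\lambda_l\ge(1-\frac1{2L})\bar\lambda_l$ for every $l$ such that $\bar\lambda_l\ge c_1\lambda_0/L$. Since $(1-\frac1{2L})^L\ge\frac12$, induction on $l$ gives $\lambda_L\ge c_1\lambda_0/L=n\mu$.

\textbf{Features in the ball.} If $\|\theta-\theta_0\|\le R$, then Lemma~\ref{lem:grad} and $m\ge C\tau^2n^2L^3/\lambda_0^2$ give
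\[
\|\Phi_L(\theta)-\Phi_L(\theta_0)\|\le CR\sqrt{nL/m}\le\tfrac12\sqrt{n\mu}.
\]
So the least singular value of $\Phi_L(\theta)$ is at least $\frac12\sqrt{n\mu}$. The columns of $\Phi_L(\theta)$ are the gradients of $f(\theta;\vx_i)$ in $\vv$. Therefore
\begin{equation}\label{eq:pl}
\|\nabla\cL(\theta)\|^2\ge\mu\cL(\theta),\qquad \|\bar\vg(\theta)\|^2\ge\mu/4 .
\end{equation}

\textbf{The iterates.} By \eqref{eq:radius}, $R/\sqrt m\le L^{-5/2}$. Hence $\varrho^2\le CL$ and $H\le C$. If $\nu\le1$, both $\varrho^2$ and $H$ are at most $C/L$. In either case the step size satisfies $\eta(\varrho^2+HY)\le\frac12$.

We show by induction that $\|\theta_t-\theta_0\|\le4\big(\sqrt{\cL(\theta_0)}-\sqrt{\cL(\theta_t)}\big)/\sqrt\mu$. If this holds at time $t$, then $\cL(\theta_t)\le Y^2$. The next step has length at most $2\eta\varrho Y\le Y/\varrho\le Y/\sqrt\mu$, because $\mu\le\lambda_L\le\varrho^2$. So $\|\theta_{t+1}-\theta_0\|\le R$. Theorem~\ref{thm:rsc} and \eqref{eq:pl} now give
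\[
\cL(\theta_t)-\cL(\theta_{t+1})\ge\frac\eta2\|\nabla\cL(\theta_t)\|^2
\ge\max\Big\{\frac{\eta\mu}2\cL(\theta_t),\ \frac12\sqrt{\mu\cL(\theta_t)}\,\|\theta_{t+1}-\theta_t\|\Big\}.
\]
The left side is at most $2\sqrt{\cL(\theta_t)}\big(\sqrt{\cL(\theta_t)}-\sqrt{\cL(\theta_{t+1})}\big)$, so the second term of the maximum closes the induction. (If $\cL(\theta_t)=0$, the iterates stop moving.) The first term gives the stated rate. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

All hidden weights are at initialization, and all limits are in probability. As $\phi$ is not constant, $q_l$, $\pi_l$ and $\mu_l$ are positive. The law of large numbers gives $\hat q_l\to q_l$ and $\tr D_l^2/m\to\pi_l$.

\textbf{The first term.} Let $J_l$ be the Jacobian of $\alpha^{(l)}$ in the hidden weights, and let $M_l=J_lJ_l^\top$. Then $M_0=0$ and
\[
M_l=D_l\big(\hat q_{l-1}^2I+A_lM_{l-1}A_l^\top\big)D_l ,
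\]
so $\|M_l\|=O_\PP(1)$. The matrix $J_L/\sqrt m$ is a block of $\nabla^2f$. Hence $m\|\nabla^2f\|^2\ge\|M_L\|\ge\tr M_L^2/\tr M_L$. It suffices to prove by induction that
\[
\tr M_l/m\to\mu_l,\qquad \tr M_l^2/m\ge\varsigma_l-o_\PP(1).
\]

By \eqref{eq:cond}, $A_l-\sigma_0G_l$ has rank at most one and norm $O_\PP(1)$. Replacing $A_l$ by $\sigma_0G_l$ thus changes both normalized traces by $O_\PP(1/m)$. The matrix $G_l$ is independent of $(D_l,M_{l-1},\hat q_{l-1})$, and we condition on these. Put $Q=G_lM_{l-1}G_l^\top$.

The Hanson--Wright inequality gives $\max_r|Q_{rr}-\tr M_{l-1}/m|\to0$, which proves the first limit. By Cauchy--Schwarz, the diagonal entries contribute at least $\mu_l^2-o_\PP(1)$ to $\tr M_l^2/m$. The other entries contribute
\[
\frac{\sigma_0^4}m\sum_{r\ne s}(D_l)_{rr}^2(D_l)_{ss}^2\,Q_{rs}^2 .
\]
Here $\E Q_{rs}^2=\tr M_{l-1}^2/m^2$ and $\E Q_{rs}^4=O(\|M_{l-1}\|^4/m^2)$. Terms with disjoint index pairs are independent, so the conditional variance of this expression is $O_\PP(1/m)$. It therefore equals $\sigma_0^4\pi_l^2\tr M_{l-1}^2/m+o_\PP(1)$, which completes the induction.

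\textbf{The second term.} Let $\nabla_W$ be the derivative in the hidden weights. Change the $r$th coordinate of $\vv_0$ by $+\rho_1$ or by $-\rho_1$. The two resulting matrices $\nabla_W^2f$ differ by $2\rho_1\nabla_W^2\alpha_r^{(L)}/\sqrt m$. So the left side of the theorem is at least $\rho_1\|\nabla_W^2\alpha_r^{(L)}\|$ for every $r$. With $z_r=\tilde\alpha_r^{(L)}$,
\[
\nabla_W^2\alpha_r^{(L)}=\phi''(z_r)\,\nabla_Wz_r\nabla_Wz_r^\top+\phi'(z_r)\,\nabla_W^2z_r .
\]

Fix $r$. If $L=1$, then $\nabla_W^2z_r=0$. Otherwise $z_r$ is a network of depth $L-1$ with a Gaussian last layer. Since $L$ is fixed, Assumption~\ref{as:gain} holds with $T=L$ and some $K$. Theorem~\ref{thm:main} with zero radii then gives $\|\nabla_W^2z_r\|\to0$. The $r$th row of $A_L$ is independent of $M_{L-1}$, so
\[
\|\nabla_Wz_r\|^2=\hat q_{L-1}^2+(A_LM_{L-1}A_L^\top)_{rr}\to\mu_L/\pi_L\ge\mu_L .
\]
For fixed $N$, the variables $z_1,\dots,z_N$ converge in law to independent nondegenerate Gaussians. By continuity of $\phi''$, the maximum of $|\phi''|$ over these Gaussians tends to $\sup|\phi''|$ as $N\to\infty$. Letting first $m$ and then $N$ tend to infinity proves the claim. \qed

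\subsection{Proof of Corollary~\ref{cor:sharp}}

(a) Choose $\phi$ equal to the identity on $[-B,B]$, with $|\phi'|\le1$ and $\sup|\phi''|=1$. As $B\to\infty$, we have $q_l\to1$ and $\pi_l\to1$ for $l\le L$. Thus $\mu_L\to L$ and $\varsigma_L\to\sum_{l\le L}l^2\ge L^3/3$. For large $B$, this gives $\underline c_H\ge\frac L2\max\{1,\rho_1\}$.

(b) By \eqref{eq:tanh} and $q_{k-1}^2\asymp1/k$,
\[
\mu_l=\sum_{k\le l}q_{k-1}^2\prod_{j=k}^l\pi_j\asymp1,\qquad
\varsigma_L=\sum_{l\le L}\mu_l^2\prod_{j=l+1}^L\pi_j^2\asymp\sum_{l\le L}\frac{l^2}{L^2}\asymp L .
\]

(c) As $\varsigma_L\ge\mu_L^2$, it suffices to show that $\mu_L$ grows exponentially. For $\tanh$ with $\sigma_0>1$, the map $F(s)=\|\tanh(\sigma_0sZ)\|_{L^2}$ is increasing, $F(1)<1$, and $F(s)>s$ for small $s>0$. So $q_l$ decreases to a fixed point $q_*>0$. The Gaussian Poincar\'e inequality is strict for functions that are not affine, so
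\[
q_*^2=\operatorname{Var}\tanh(\sigma_0q_*Z)<\sigma_0^2q_*^2\lim_l\pi_l .
\]
Hence $\mu_l/\mu_{l-1}\ge\sigma_0^2\pi_l$, and the right side has a limit greater than $1$.

For softplus, $\phi(z)\ge z_+$ gives $q_l\ge(\sigma_0/\sqrt2)^l$. Also $\pi_l\ge(\E\phi'(Z_l))^2=\frac14$. Thus $\mu_L\ge\frac14(\sigma_0^2/2)^{L-1}$. \qed

\end{document}
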